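# Minimax estimation of weighted cumulative treatment effects for every continuous tilting function of a Hölder propensity score

Claude

*Autonomous unpublished manuscript*

**Abstract**: When treatment groups overlap poorly, effects on restricted mean survival time or restricted mean time lost are often averaged with weights $h\{\pi(X)\}$, where $\pi$ is the propensity score. We determine what the choice of $h$ costs, for every continuous $h\ge0$ that vanishes at 0 and 1. We assume that the propensity score and the cumulative censoring hazard are $\alpha$-Hölder in $d$ covariates, that censoring is continuous and conditionally independent, that survival to the restriction time has probability bounded below, and that the covariate density is bounded above and below. We need neither strict overlap nor smoothness of the survival curves. Let $\zeta=\min(1/2,\alpha/d)$. A regular rate polynomially slower than $n^{-\zeta}$ is attainable if and only if polynomials of degree $\log n$ approximate $h$ at that rate on an explicit family of short intervals. The criterion is sharp up to constants, and it is the same when the covariate, survival and censoring distributions are known. We also obtain the minimax exponent of every such $h$ from its second differences. This identifies the tilting functions that admit the rate $n^{-1/2+o(1)}$.

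## 1 Introduction

A common response to poor overlap is to change the target population (Crump et al., 2006). One averages the conditional treatment effect with a weight $h\{\pi(X)\}$ that is small where treatment is nearly determined. Proposals include overlap weights (Li et al., 2018), matching weights (Li and Greene, 2013), entropy weights (Zhou et al., 2020) and beta weights (Matsouaka and Zhou, 2024). Cheng et al. (2022) applied the idea to censored outcomes.

Xu et al. (2023) proposed double/debiased machine learning for the weighted restricted mean survival time (RMST) and restricted mean time lost (RMTL), with a general tilting function. Their proof of asymptotic linearity assumes strict overlap. Their Condition 8 also requires the tilt to be estimated with mean absolute error $o_P(n^{-1/2})$, which cannot be expected when it depends on an unknown propensity score. Later work such as Liu et al. (2026) accounts for the estimated tilt, but assumes strict overlap and a smooth $h$. This leaves a basic question: given a tilting function, how accurately can its weighted effect be estimated?

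We answer it in the Hölder model of Section 2, for all continuous tilts that vanish at both endpoints. The answer is a modulus $\mathcal E_n(h)$ computed from the one-variable function $h$. Theorem 1 bounds the minimax risk from both sides by this modulus, with constants that do not depend on $h$. Theorem 2 deduces that the risk and the modulus obey the same regular rate bounds, as long as the rate is polynomially slower than $n^{-\zeta}$, where $\zeta=\min(1/2,\alpha/d)$. In that range even a perfect outcome model does not improve the worst-case rate. Theorem 3 gives the minimax exponent for every tilt.

The closest mathematical work concerns integral functionals. Birgé and Massart (1995) treated smooth integrands, and Robins et al. (2009) treated smooth causal functionals. Koltchinskii and Zhilova (2021) found thresholds that are sharp for the worst functional in a smoothness class. For nonsmooth integrands, we use the combination of polynomial approximation and moment matching due to Lepski et al. (1999), Cai and Low (2011) and Wu and Yang (2016). Collier and Comminges (2019) and Polyanskiy and Wu (2019) treated general separable functionals in sequence models. Over smoothness classes, Han, Jiao and Mukherjee (2020) studied $L_r$ norms, and Han, Jiao, Weissman and Wu (2020) studied entropy. On Hölder balls their bounds for these nonsmooth functionals differ by logarithmic factors, and the entropy upper bound needs $\alpha\le2$. Hou and Li (2026) showed that a rough covariate density can change minimax rates for conditional effects.

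An arbitrary tilt may be singular at every propensity level, so all levels must be resolved at once. For $\alpha\le2$, Patschkowski and Rohde (2016) found how the pointwise accuracy of density estimation depends on the level. Their formula need not hold at every point when $\alpha>2$. We show that its analogue holds outside a set of controlled volume, with no logarithmic loss. A second ingredient extrapolates across bandwidths to estimate a polynomial of logarithmic degree in $\pi(x)$ with negligible bias.

Section 2 defines the estimands and the model. Section 3 introduces the modulus and the estimator, and Section 4 states the theorems. Section 5 applies them to the standard tilts, and Section 6 discusses limitations. Proofs are in the Supplementary Material.

## 2 Data and Estimands

### 2.1 Notations

Let $X\in[0,1]^d$ be the covariates, $A\in\{0,1\}$ the treatment, $T>0$ the failure time, $J\in\{1,\dots,j^*\}$ its cause and $T^C$ the censoring time. We observe $n$ independent copies of $(X,A,\widetilde T,\widetilde J)\sim P$, where $\widetilde T=\min(T,T^C)$ and $\widetilde J=J\,1(T\le T^C)$.

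Write $\pi_a(x)=P(A=a\mid X=x)$ and $\pi=\pi_1$. Given $A=a$ and $X=x$, let $S$, $F_j$ and $G=e^{-\Lambda^C}$ be the survival, cumulative incidence and censoring survival functions.

Put $\ell=\lceil\alpha\rceil-1$. The Hölder ball $\mathcal C^\alpha(B)$ consists of the functions whose derivatives up to order $\ell$ are bounded by $B$ and whose derivatives of order $\ell$ are $(\alpha-\ell)$-Hölder with constant $B$. Three exponents recur:
$$
\zeta=\min\Big(\frac12,\frac\alpha d\Big),\qquad \rho=\frac{\alpha}{\alpha+d},\qquad \sigma=\frac{\alpha}{2\alpha+d}.
$$
Note that $\zeta\le2\sigma$.

### 2.2 Estimands and identification

A *tilting function* is a continuous $h:[0,1]\to[0,\infty)$, not identically zero, with $h(0)=h(1)=0$. Its scale is irrelevant, so we take $\max h=1$. For $t\le\tau$, the weighted RMTL is
$$
\psi_j^h(t,a)=\frac1H\,E\Big[h\{\pi(X)\}\int_0^tF_j(u\mid a,X)\,du\Big],\qquad H=E\,h\{\pi(X)\}.
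$$
The weighted RMST is $t-\sum_j\psi_j^h(t,a)$, and cumulative treatment effects are differences between arms. Under consistency and conditional ignorability these are counterfactual means. Treatment positivity is not needed, because $h$ vanishes wherever an arm is absent.

The model $\mathcal P_h$ is defined by four assumptions. The constant $B$ is fixed and exceeds a threshold depending only on $\alpha$ and $d$.

**Assumption 1** (Covariates). $X$ has a density $f$ with $1/B\le f\le B$.

**Assumption 2** (Treatment). $\pi\in\mathcal C^\alpha(B)$ and $H\ge1/B$.

**Assumption 3** (Censoring). $(T,J)\perp\!\!\!\perp T^C\mid A,X$. On $[0,\tau]$, $\Lambda^C(t\mid a,x)$ is continuous in $t$, is zero at $t=0$, and belongs to $\mathcal C^\alpha(B)$ as a function of $x$.

**Assumption 4** (Survival). $S(\tau\mid a,x)\ge1/B$.

Thus $\pi$ may reach 0 and 1, and $f$ and $F_j$ need only be measurable in $x$. The minimax risk is
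$$
R_n(h)=\inf_{\widehat\psi}\sup_{P\in\mathcal P_h}E\max_{a,j}\sup_{t\le\tau}\big|\widehat\psi_j(t,a)-\psi_j^h(t,a)\big|.
$$
For comparison, suppose that $f$, all the $F_j$ and $G$ are revealed, so that only $\pi$ is unknown. Let $R_n^{\rm or}(h)$ be the resulting minimax risk, maximized over the revealed functions. Clearly $R_n^{\rm or}(h)\le R_n(h)$.

## 3 Proposed methods

### 3.1 An approximation modulus

For $p\in[0,1]$ and $r>0$, let
$$
v(p)=\min(p,1-p),\qquad I(p,r)=[p-r,p+r]\cap[0,1],\qquad N(p,r)=\frac{v(p)+r}{r^{2+d/\alpha}}.
$$
A Hölder propensity score can move by $r$ within a cube of side $r^{1/\alpha}$. Detecting such a move from level $p$ takes a total sample size of about $N(p,r)$. This number decreases in $r$.

Let $e_k(h;I)$ be the error of best uniform approximation of $h$ on $I$ by polynomials of degree at most $k$. For $n\ge3$ define
$$
\mathcal E_n(h)=\sup\Big\{e_{\lceil\log n\rceil}\big(h;I(p,r)\big):\ N(p,r)\ge\frac{n}{\log n}\Big\}.
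$$
The longest intervals allowed have length of order $(\log n/n)^\sigma$ in the interior and $(\log n/n)^\rho$ at the endpoints.

### 3.2 Debiased weighting estimators

We outline the estimator here. The lemmas cited give the exact constructions. Let $L=\lceil\log n\rceil$ and $m=n/(500L)$.

**Step 1** (Sample splitting). Reserve half of the sample. From the rest, draw $102L+2$ disjoint blocks with independent Poisson$(m)$ sizes. If the data run out, report zero.

**Step 2** (Local resolution). Use the reserved half to bound the variance of $A$ at each $x$. From this bound, choose a bandwidth and an attainable accuracy $M(x)$ for estimating $\pi(x)$ (Lemmas 3 and 4).

**Step 3** (Balancing weights). Approximate $h$ by a polynomial on an interval of length of order $M(x)$ around a pilot estimate. Use it to form a nearly unbiased estimate $\widehat w_a(x)$ of $h\{\pi(x)\}/\pi_a(x)$ (Lemmas 1 and 5).

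**Step 4** (Censoring weights). From other blocks, form a nearly unbiased estimate $\widehat V_a(t,x)$ of $1/G(t\mid a,x)$ (Lemma 6).

**Step 5** (Averaging). Summing over the last block, compute
$$
\widehat Z_{a,j}(u)=\frac1m\sum_i1(A_i=a,\widetilde T_i\le u,\widetilde J_i=j)\,\widehat w_a(X_i)\widehat V_a(\widetilde T_i,X_i),\qquad
\widehat H=\frac1m\sum_iA_i\widehat w_1(X_i).
$$
Truncate $\widehat Z_{a,j}(u)/\max(\widehat H,1/B)$ to $[0,1]$ and integrate over $u\in[0,t]$ to obtain $\widehat\psi_j(t,a)$.

No outcome regression is fitted. The use of undersmoothed estimates from separate folds follows Newey and Robins (2018).

**Remark 1.** Xu et al. (2023) ask for estimates that respect the shape constraints and whose RMST and RMTLs sum to the restriction time. One may replace $\widehat\psi$ by a valid family of curves whose distance from it, in our loss, is within $1/n$ of the minimum. This at most doubles the error and adds $1/n$, so the rates below are unaffected.

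## 4 Asymptotic properties

### 4.1 Attainable rates

**Theorem 1** (Risk bounds). *Under Assumptions 1–4, fix $0<\kappa<\zeta$. There are positive constants $c\le1$, $C$ and $n_0$, depending only on $(\alpha,d,B,\tau,j^*,\kappa)$, such that for every tilting function $h$ and all $n\ge n_0$,*
$$
R^{\rm or}_{\lfloor cn\rfloor}(h)\ \ge\ c\,\mathcal E_n(h)-n^{-1}, \tag{1}
$$
$$
R_n(h)\ \le\ C\omega_n,\qquad\text{where}\quad\omega_n=n^{-\kappa}+\max_{3\le i\le n}(i/n)^\kappa\,\mathcal E_i(h). \tag{2}
$$
*The estimator of Section 3.2 attains (2).*

Call a positive sequence $a_n$ a *regular rate* if $n^\kappa a_n$ is eventually nondecreasing for some $0<\kappa<\zeta$. Examples are $n^{-\gamma}(\log n)^{\gamma'}$ with $0\le\gamma<\zeta$ and any real $\gamma'$.

**Theorem 2** (Characterization). *Under Assumptions 1–4, for every tilting function $h$ and every regular rate $a_n$,*
$$
R_n(h)=O(a_n)\iff R_n^{\rm or}(h)=O(a_n)\iff\mathcal E_n(h)=O(a_n).
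$$
*If $\mathcal E_n(h)\asymp a_n$, then $R_n(h)\asymp R_n^{\rm or}(h)\asymp a_n$.*

In this range the rate is set entirely by the need to learn the target population. Unknown survival curves, censoring and covariate density cost only a constant factor.

### 4.2 The minimax exponent

Let $\kappa(h)$ be the supremum of the $\kappa\ge0$ for which there is a constant $C$ with
$$
|h(p+r)-2h(p)+h(p-r)|\le C\Big\{\frac{r^{2+d/\alpha}}{v(p)}\Big\}^{\kappa}\qquad\text{whenever }0<r\le v(p). \tag{3}
$$

**Theorem 3** (Minimax exponent). *Under Assumptions 1–4, every tilting function satisfies $R_n(h)\ge n^{-\zeta-o(1)}$ and*
$$
\liminf_{n\to\infty}\frac{-\log R_n(h)}{\log n}=\min\Big\{\kappa(h),\ \frac\alpha d,\ \frac12\Big\}.
$$
*In particular, $R_n(h)=n^{-1/2+o(1)}$ if and only if $\alpha\ge d/2$ and (3) holds for every $\kappa\in[0,1/2)$.*

A tilt with a Lipschitz derivative has $\kappa(h)\ge2\sigma\ge\zeta$. Overlap weights therefore attain the best exponent available to any tilt, without the homoscedasticity that their usual optimality property requires.

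**Remark 2.** All lower bounds already hold for the scalar RMST difference at $\tau$. The proofs of Theorems 1 and 2 also apply to $H$ itself. For concave $h$, this is the Bayes risk of predicting treatment under the associated loss.

## 5 Application

Table 1 evaluates the modulus for the standard families. In each row, $R_n(h)\asymp\mathcal E_n(h)$ if the modulus is polynomially larger than $n^{-\zeta}$. Otherwise $R_n(h)=n^{-\zeta+o(1)}$.

**Table 1.** Moduli and thresholds under Assumptions 1–4, with $\varrho_n=\log n/n$.

| Tilt, up to scale | Order of $\mathcal E_n(h)$ | $R_n=n^{-1/2+o(1)}$ exactly when |
|---|---|---|
| Overlap: $p(1-p)$ | $0$ | $\alpha\ge d/2$ |
| Beta: $\{p(1-p)\}^\gamma$, noninteger $\gamma>0$ | $(\varrho_n^{\rho}/\log^2n)^\gamma$ | $\alpha\ge d/2$ and $(2\gamma-1)\alpha\ge d$ |
| Entropy: $-p\log p-(1-p)\log(1-p)$ | $\varrho_n^{\rho}/\log^2n$ | $\alpha\ge d$ |
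| Matching: $\min(p,1-p)$ | $\varrho_n^{\sigma}/\log n$ | never |
| Piecewise polynomial, first jump in derivative $\gamma\ge1$ | $(\varrho_n^{\sigma}/\log n)^\gamma$ | $\alpha\ge d/2$ and $\gamma\ge2$ |

Xu et al. (2023) trace overlap, entropy and matching weights to the Gini index, the cross-entropy and the misclassification error, and cover all three with one theory. Their worst-case behaviour differs sharply. Entropy weights are limited by patients whose treatment is almost certain. Matching weights are limited by patients in equipoise, so strict overlap would not help. The last row covers smoothed trimming rules, and shows that rounding the corners with quadratic pieces restores the best exponent.

## 6 Discussion

The results reduce the comparison of tilting functions to an approximation problem in one variable. They have four limitations.

First, at the rate $n^{-\zeta}$ the risk is determined only up to a factor $n^{o(1)}$, and we prove no limit distribution or efficiency statement. Second, the estimator uses $\alpha$ and $B$, and its splitting scheme is designed for the proof rather than for practice. Third, the lower bounds place substantial mass near the least smooth part of $h$. A margin condition on the distribution of $\pi(X)$ could exclude this and allow faster rates. Finally, we treat binary treatments and baseline covariates only.

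## References

Aalen, O. (1980). A model for nonparametric regression analysis of counting processes. *Lecture Notes in Statistics* 2.

Awerbuch, B., Kleinberg, R. (2008). Online linear optimization and adaptive routing. *J. Comput. System Sci.* 74.

Birgé, L., Massart, P. (1995). Estimation of integral functionals of a density. *Ann. Statist.* 23.

Boucheron, S., Bousquet, O., Lugosi, G. (2005). Theory of classification: a survey of some recent advances. *ESAIM Probab. Stat.* 9.

Brudnyi, Yu., Ganzburg, M. (1973). On an extremal problem for polynomials in $n$ variables. *Math. USSR Izv.* 7.

Cai, T., Low, M. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.* 39.

Cheng, C., Li, F., Thomas, L., Li, F. (2022). Addressing extreme propensity scores in estimating counterfactual survival functions via the overlap weights. *Am. J. Epidemiol.* 191.

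Collier, O., Comminges, L. (2019). Minimax optimal estimators for general additive functional estimation. arXiv preprint.

Crump, R., Hotz, V. J., Imbens, G., Mitnik, O. (2006). Moving the goalposts. NBER Technical Working Paper 330.

DeVore, R., Lorentz, G. (1993). *Constructive Approximation*. Springer.

Han, Y., Jiao, J., Mukherjee, R. (2020). On estimation of $L_r$-norms in Gaussian white noise models. *Probab. Theory Related Fields* 177.

Han, Y., Jiao, J., Weissman, T., Wu, Y. (2020). Optimal rates of entropy estimation over Lipschitz balls. *Ann. Statist.* 48.

Hou, Y., Li, Z. (2026). Minimax rates for pointwise CATE estimation: the role of design smoothness. arXiv:2610.18623.

Koltchinskii, V., Zhilova, M. (2021). Efficient estimation of smooth functionals in Gaussian shift models. *Ann. Inst. H. Poincaré Probab. Statist.* 57.

Last, G., Penrose, M. (2017). *Lectures on the Poisson Process*. Cambridge University Press.

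Lepski, O., Nemirovski, A., Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields* 113.

Li, F., Morgan, K., Zaslavsky, A. (2018). Balancing covariates via propensity score weighting. *J. Amer. Statist. Assoc.* 113.

Li, L., Greene, T. (2013). A weighting analogue to pair matching in propensity score analysis. *Int. J. Biostat.* 9.

Liu, Y., Lopatto, P., Malenica, I. (2026). One-step TMLE for weighted average treatment effects. arXiv:2604.00198.

Matsouaka, R., Zhou, Y. (2024). Causal inference in the absence of positivity: the role of overlap weights. *Biom. J.* 66.

Newey, W., Robins, J. (2018). Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138.

Patschkowski, T., Rohde, A. (2016). Adaptation to lowest density regions with application to support recovery. *Ann. Statist.* 44.

Polyanskiy, Y., Wu, Y. (2019). Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.

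Robins, J., Tchetgen Tchetgen, E., Li, L., van der Vaart, A. (2009). Semiparametric minimax rates. *Electron. J. Stat.* 3.

Timan, A. (1963). *Theory of Approximation of Functions of a Real Variable*. Pergamon.

Wu, Y., Yang, P. (2016). Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Trans. Inform. Theory* 62.

Xu, S., Zheng, B., Su, B., Finkelstein, S., Welsch, R., Ng, K., Tzoulaki, I., Shahn, Z. (2023). Efficient estimation of weighted cumulative treatment effects by double/debiased machine learning. arXiv:2305.02373.

Zhou, Y., Matsouaka, R., Thomas, L. (2020). Propensity score weighting under limited overlap and model misspecification. *Stat. Methods Med. Res.* 29.

---

# Supplementary material

## A Proof of Theorems

### A.1 Conventions and standard facts

Throughout, $n$ is large and the constants $c,C$ may change between lines. Cubes are dyadic, and $|U|$ is the volume of a set $U$. Choices are made by fixed measurable rules. Random splitting uses independent marks attached to the observations.

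A *polynomial in $x$* has degree at most $\ell$, and $D$ is the dimension of the space of such polynomials. On a cube of side $b$, each member of $\mathcal C^\alpha(B)$ is within $Cb^\alpha$ of one.

The data run out in Step 1 with probability at most $e^{-cn}$, and the loss is bounded. We may therefore treat the blocks as independent Poisson processes of intensity $mP$. Write $\nu_a(dx)=\pi_a(x)f(x)\,dx$.

We use the following facts, where $\|\cdot\|_I$ is the supremum norm on $I$.

**(F1)** *Markov and Bernstein inequalities* (DeVore and Lorentz, 1993, Ch. 4). A univariate polynomial $q$ of degree at most $k$ satisfies $\|q'\|_I\le2k^2\|q\|_I/|I|$. At complex points within distance $u|I|$ of $I$, where $u\le1$, it satisfies $|q|\le e^{Ck\sqrt u}\|q\|_I$.

**(F2)** *Remez inequality* (Brudnyi and Ganzburg, 1973). For a nonzero polynomial $q$ in $x$ and a cube $Q$, $|\{x\in Q:|q(x)|\le u\|q\|_Q\}|\le Cu^{1/(\ell+1)}|Q|$.

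**(F3)** *Relative deviations* (Boucheron et al., 2005, Theorem 5.1). Let $P_n$ be the empirical law of $\lfloor n/2\rfloor$ observations. With probability at least $1-1/n$, all sets $U$ in a fixed VC class satisfy $P_nU\le2PU+CL/n$ and $PU\le2P_nU+CL/n$.

### A.2 Lemma 1

**Lemma 1** (Extrapolation across bandwidths). *There is an integer $C_*=C_*(\alpha,d)$ with the following property. Let $q(u)=\sum_{i\le k}a_iu^i$, $\|q\|=\sum_i|a_i|$ and $K=C_*k$, where $k\ge1$. From $k$ independent copies of a random vector $(\theta_0,\dots,\theta_K)$ one can compute a statistic $\widehat q$ with $|\widehat q|\le e^{Ck}\|q\|$. It satisfies $|E\widehat q-q(u)|\le2^{-k}\|q\|$ whenever $|u|\le2$ and*
$$
|E\theta_l-u|\le2^{-l\alpha},\qquad\|\theta_l-u\|_2\le2^{l(d+1)}\qquad(0\le l\le K).
$$

*Proof.* Put
$$
Z(z)=u+(1-z)\sum_{l=0}^Kz^l(\theta_l-u)=\theta_0+\sum_{l=1}^Kz^l(\theta_l-\theta_{l-1})+z^{K+1}(u-\theta_K).
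$$
Form $Z_1,\dots,Z_k$ from the copies, and let $\Phi(z)=\sum_ia_i\prod_{g\le i}Z_g(z)$. Let $\widetilde q$ be the sum of the coefficients of $z^0,\dots,z^K$ in $\Phi$. These coefficients do not involve $u$, so $\widetilde q$ is a statistic.

By independence $E\Phi(z)=q\{EZ(z)\}$, and $\Phi(1)=q(u)$. On the circle $|z|=2^{\alpha/2}$ we have $|EZ(z)|\le C$, so $|E\Phi(z)|\le C^k\|q\|$. Cauchy's estimate for the omitted coefficients gives
$$
|E\widetilde q-q(u)|\le C^{k+1}2^{-\alpha K/2}\|q\|\le2^{-k-1}\|q\|
$$
when $C_*$ is large.

On the circle $|z|=2^{-d-2}$ we have $\|Z(z)\|_2\le6$, so $\|\Phi(z)\|_2\le6^k\|q\|$. By Cauchy's formula, the $l$th coefficient has $L_2$ norm at most $6^k2^{l(d+2)}\|q\|$. Hence $\|\widetilde q\|_2\le e^{C'k}\|q\|$. Truncating $\widetilde q$ at $\pm2^{k+1}e^{2C'k}\|q\|$ changes its mean by at most $2^{-k-1}\|q\|$, and gives $\widehat q$. ∎

From now on $k=\lceil\epsilon L\rceil$ and $K=C_*k$, where $\epsilon>0$ is a small constant fixed in Lemma 5.

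### A.3 Lemma 2

A finite set *represents* $x$ if it contains at most $D$ points $x_i$, with coefficients $|c_i|\le1$, such that $q(x)=\sum_ic_iq(x_i)$ for every polynomial $q$ in $x$. If $x$ and the $x_i$ lie in one cube of side $b$, then
$$
\Big|\sum_ic_i\,g(x_i)-g(x)\Big|\le Cb^\alpha\qquad\text{for all }g\in\mathcal C^\alpha(B). \tag{4}
$$

**Lemma 2** (Interpolation). *(a) A compact subset of a $D$-dimensional vector space contains at most $D$ elements of which every element is a linear combination with coefficients in $[-1,1]$.*

*(b) If $\Pi$ is a Poisson process with finite intensity measure $\chi$, then $\int P(\Pi\text{ does not represent }x)\,\chi(dx)\le D$.*

*Proof.* Part (a) is the barycentric spanner of Awerbuch and Kleinberg (2008). Choose from the set a basis of its span with the largest absolute determinant, and apply Cramer's rule.

Applied to evaluation functionals, (a) shows that at most $D$ points of $\Pi$ are not represented by the other points. By the Mecke equation (Last and Penrose, 2017, Theorem 4.1), the integral in (b) is the expected number of such points. ∎

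### A.4 Lemma 3

**Lemma 3** (Variance envelope). *From the reserved half one can compute a function $s\le1$ such that, with probability at least $1-1/n$, $s\ge v(\pi)$ everywhere and*
$$
\big|\{s>C_s(v(\pi)+\mu_0^{-\rho})\}\big|\le C\mu_0/m\qquad\text{for all }1\le\mu_0\le m,
$$
*where $C_s\ge1$ is a constant.*

*Proof.* Apply (F3) to the events $\{X\in U,A=a\}$, where $U=Q\cap\{q'>0\}$ for a cube $Q$ and a polynomial $q'$ in $x$. These form a VC class. Work on the resulting event, and recall that $L/n\asymp1/m$.

Fix $a$ and a cube $Q$ of side $b\ge1/n$. Call a polynomial $q$ *compatible* if $q\ge0$ on $Q$ and, for all such $U\subset Q$,
$$
\int_Uq\le C'\{P_n(X\in U,A=a)+b^\alpha|U|+1/m\}.
$$
Let $s_{Q,a}$ be the pointwise supremum of the compatible polynomials. There is a polynomial $q_*$ with $\pi_a\le q_*\le\pi_a+Cb^\alpha$ on $Q$. It is compatible when $C'$ is large, so $s_{Q,a}\ge\pi_a$.

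By (F3) again, each compatible $q$ satisfies $\int_Uq\le C''\{\int_U(q_*+b^\alpha)+1/m\}$. Taking $U=Q\cap\{q>C''(q_*+b^\alpha)\}$ gives
$$
\int_Q\{q-C''(q_*+b^\alpha)\}_+\le C''/m.
$$
The compatible polynomials form a compact set. By Lemma 2(a) and their nonnegativity, $s_{Q,a}$ is bounded by a sum of at most $D$ of them. Therefore $\int_Q(s_{Q,a}-C\pi_a-Cb^\alpha)_+\le C/m$.

Let $s(x)$ be the minimum of 1 and all the $s_{Q,a}(x)$ with $x\in Q$. Then $s\ge v(\pi)$. Given $\mu_0$, use the cubes with $b^\alpha\asymp\mu_0^{-\rho}$. Markov's inequality bounds the stated volume by $Cb^{-d}\mu_0^\rho/m\le C\mu_0/m$. ∎

Until (2) is proved, we condition on the reserved half and assume the event of Lemma 3. Its complement adds $O(1/n)$ to the risk.

### A.5 Lemma 4

Fix a number $\xi$ with
$$
\max(\kappa,\rho)<\xi<\min(\alpha/d,\,2\sigma). \tag{5}
$$
This is possible because $\kappa<\zeta\le\min(\alpha/d,2\sigma)$ and $\rho<\min(\alpha/d,2\sigma)$.

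**Lemma 4** (Local resolution). *Let $\epsilon$ be small enough. From $s$ one can compute a set $\mathcal G$ and, for $x\in\mathcal G$, a number $M(x)$ and dyadic sides $\beta(x)\le b(x)\le M(x)^{1/\alpha}$. With $\mu(x)=N(\pi(x),M(x))$, the following hold, with constants independent of $\epsilon$.*

*(a) On $\mathcal G$, $n^{-1}\le M\le n^{-c}$ and $n^c\le\mu\le Cm$. Moreover,*
$$
|\mathcal G^c|\le Cm^{-2\kappa},\qquad\int_{\mathcal G}(m/\mu)^{2\kappa}\,dx\le C.
$$

*(b) The observations of one block in the cube of side $b(x)$ containing $x$ give estimates $\widehat\pi_0,\dots,\widehat\pi_K$ with*
$$
|E\widehat\pi_l-\pi(x)|\le M2^{-l\alpha},\qquad\|\widehat\pi_l-\pi(x)\|_2\le M2^{l(d+1)}.
$$

*(c) We have $cm^{-\xi}\le\beta^\alpha\le C\mu^{-\xi}$. The observations of one block in the cube of side $\beta(x)$ containing $x$ give an estimate $\check\pi$ with $|\check\pi|\le D$ and*
$$
|E\check\pi-\pi(x)|\le C\beta^\alpha,\qquad\operatorname{var}\check\pi\le C\,\frac{v\{\pi(x)\}+M}{\mu\,\beta^d}.
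$$

*Proof.* **One local estimate.** Take $t\in(0,1]$, a cube $Q$ of side $b'\ge1/n$ and an integer $y\ge L^2$. Let $U=Q\cap\{s\le t\}$. Call $x\in U$ *supported* for $(t,b',y)$ if a Poisson process of constant intensity $m/(By)$ on $U$ represents $x$ with probability at least $1/2$. This property is determined by $s$. By Lemma 2(b),
$$
|\{x\in U:x\text{ is not supported}\}|\le2DBy/m. \tag{6}
$$

Suppose that $x$ is supported, and split a block at random into $y$ parts. Since $f\ge1/B$, the covariates of each part that lie in $U$ represent $x$ with probability at least $1/2$, independently across parts. Average $\sum_ic_iA_i$ over the parts where they do, and return zero if there are none.

On $U$ we have $\operatorname{var}(A\mid X)\le t$. Condition on the covariates and use (4). The estimate is bounded by $D$, has bias at most $Cb'^\alpha$, and has root mean squared error at most $C\{b'^\alpha+(t/y)^{1/2}\}$. These bounds absorb the probability, at most $2^{-y}$, that no part succeeds.

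**Choice of scales.** Let $\lambda=\sqrt{2\kappa}$, so that $2\kappa<\lambda<1$. Consider powers of two $\mu_0\in[m^{1-\lambda},m]$ and $t\in[\mu_0^{-\rho},1]$. Let $b$ and $\beta$ be the largest powers of two with
$$
b^{2\alpha+d}\le c_0t/\mu_0,\qquad\beta^\alpha\le\mu_0^{-\xi},
$$
where $c_0$ is a small constant. Then $c\mu_0^{-\rho}\le b^\alpha\le c_0^\sigma t$. Also $\beta\le b$, because $\xi>\rho$.

Call $x$ *regular* for $(t,\mu_0)$ if it is supported for each of
$$
\big(t,\ b2^{-l},\ \lceil\mu_0b^d2^{-l(d+1)}\rceil\big)\quad(0\le l\le K)\qquad\text{and}\qquad\big(t,\ \beta,\ \lceil\mu_0\beta^d\rceil\big). \tag{7}
$$
We have $\mu_0b^d\ge c\mu_0^\rho$ and $\xi<\alpha/d$. So for small $\epsilon$, all these values of $y$ exceed $L^2$ and all the sides exceed $1/n$.

Let $\mathcal G$ be the set of points that are regular for some pair. At each such point choose a pair minimizing $t/\mu_0$, and put $M=C'b^\alpha$ with $C'$ large. Then
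$$
M^{2+d/\alpha}\asymp t/\mu_0,\qquad v(\pi)+M\le Ct,
$$
so $M^{-1-d/\alpha}\le\mu\le C\mu_0$. The local estimates above now give (b), (c) and the pointwise bounds in (a).

**Volume of the irregular points.** Fix $\mu_0$ and write $\delta=\mu_0^{-\rho}$. Let $t(x)$ be the smallest power of two not below $\min[1,C_s\{v(\pi(x))+\delta\}]$, and put $U_t=\{x:t(x)=t\}$. By Lemma 3, $s(x)\le t(x)$ outside a set of volume $C\mu_0/m$.

By (6), the remaining points that fail the $l$th requirement in (7), with $t=t(x)$, have volume at most
$$
\sum_t\sum_Q\min\Big\{|Q\cap U_t|,\ \frac{C\mu_0}{2^lm}|Q|\Big\}\le C\Big(\frac{\mu_0}{2^lm}\Big)^\lambda\sum_t\sum_Q|Q|\Big(\frac{|Q\cap U_t|}{|Q|}\Big)^{1-\lambda}. \tag{8}
$$
For each $t$, the inner sum runs over the cubes of the corresponding side. The last requirement in (7) gives the same bound without the factor $2^l$.

We claim that the double sum on the right is bounded by a constant, although $t$ takes of order $\log n$ values. Let $g_a=\pi_a+\delta$. The set $U_t$ is contained in the union over $a$ of $U_{t,a}=\{t/C\le g_a\le Ct\}$, so it suffices to treat $U_{t,a}$.

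Suppose that $Q$ meets $U_{t,a}$, and let $g_Q=\sup_Qg_a\ge t/C$. For small $c_0$, the function $g_a$ is within $\min(t,g_Q/8)$ of a polynomial on $Q$. By (F2),
$$
|Q\cap U_{t,a}|\le C(t/g_Q)^{1/(\ell+1)}|Q|.
$$
By Markov's inequality in (F1), $g_a\ge g_Q/2$ on a fixed fraction of $Q$ around its maximum. With $\vartheta=(1-\lambda)/(\ell+1)$, the term of $Q$ is therefore at most
$$
C|Q|(t/g_Q)^\vartheta\le C\int_Q(t/g_a)^\vartheta\,1(t\le Cg_a)\,dx.
$$
Sum first over $Q$ and then over $t$. At each $x$, the sum over $t$ is a bounded geometric series. This proves the claim.

Summing (8) over $l$ shows that all points outside a set of volume $C(\mu_0/m)^\lambda$ are regular for $(t(x),\mu_0)$. At these points $M^{2+d/\alpha}\le C\{v(\pi)+\delta\}/\mu_0$. If $v(\pi)\ge\delta$, this gives $\mu\ge c\mu_0$ directly. Otherwise $M\le C\delta$, and again $\mu\ge M^{-1-d/\alpha}\ge c\mu_0$. Hence
$$
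|\mathcal G^c\cup\{\mu<c\mu_0\}|\le C(\mu_0/m)^\lambda.
$$
At the smallest $\mu_0$ the right side is $Cm^{-2\kappa}$. Since $\mu\ge1$ and $\lambda>2\kappa$, summing over dyadic $\mu_0$ proves the integral bound in (a). ∎

### A.6 Lemma 5

We first record a consequence of the definition of $\omega_n$. For all $p$ and $r$, with $N=N(p,r)$,
$$
e_L\big(h;I(p,r)\big)\le C\omega_n\Big\{1+\frac n{N\log(2+N)}\Big\}^\kappa. \tag{9}
$$
To see this, take the largest integer $i\in[3,n]$ with $i/\log i\le N$. The left side is at most $\mathcal E_i(h)\le\omega_n(n/i)^\kappa$, and $i\ge c\min\{n,N\log(2+N)\}$. If there is no such $i$, then $N$ is bounded, and the left side is at most $1\le\omega_nn^\kappa$.

**Lemma 5** (Balancing weights). *For small $\epsilon$ there are $\eta>0$ and a random function $\widehat w_a$, built from $101L+1$ blocks, with the following properties. Write $\overline w_a=E\widehat w_a$.*

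*(a) $\int|\pi_a\overline w_a-h(\pi)|f\,dx\le C\omega_n$.*

*(b) $\|\overline w_a\|_{L_{1/(1-\zeta)}(\nu_a)}\le Cn^{\zeta-\eta}\omega_n$ and $E\|\widehat w_a\|^2_{L_2(\nu_a)}\le Cn^{1-2\eta}\omega_n^2$.*

*(c) If $g$ is a random function independent of $\widehat w_a$ with $\sup_xEg(x)^2\le1$, then $E\{\int g\,(\widehat w_a-\overline w_a)\,d\nu_a\}^2\le C\omega_n^2$.*

*Proof.* Reflecting $h$ about $1/2$ exchanges the arms and preserves $\mathcal E_n(h)$. We therefore take $a=1$ and drop the subscript. Set $\widehat w=0$ off $\mathcal G$, which contributes at most $Cm^{-2\kappa}\le C\omega_n$ to (a).

For $x\in\mathcal G$ write $p=\pi(x)$, $\overline p=p+M$ and $\Omega=\omega_n(m/\mu)^\kappa$. By Lemma 4(a),
$$
\int_{\mathcal G}\Omega^2\,dx\le C\omega_n^2. \tag{10}
$$

**Construction.** Let $\widetilde p$ be the median of $\widehat\pi_0$ over $100L$ blocks, truncated to $[0,1]$. By the inequalities of Chebyshev and Hoeffding, $|\widetilde p-p|\le2M$ except with probability $n^{-12}$.

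Let $C_1\ge8$ be a constant chosen below. Put $r_j=2^jC_1M$ and $I_j=I(\widetilde p,r_j)$, for $j=0,1,\dots$ up to the first $j$ with $r_j\ge1$. Let $q_j$ be the best approximation of degree $L$ to $h$ on $I_j$. If $0\in I_j$, subtract its value at zero. Since $h(0)=0$, this at most doubles the error.

The function $W(z)=q_0(z)/z$ is analytic on the disc $|z-\widetilde p|\le4M$, because either $q_0(0)=0$ or $\widetilde p>8M$. Define
$$
q(u)=\sum_{i=2}^k\frac{W^{(i)}(\widetilde p)}{i!}(Mu)^i.
$$
Apply Lemma 1 to this polynomial, with $\theta_l=(\widehat\pi_l-\widetilde p)/M$ computed from $k$ new blocks. Compute $\check\pi$ from one more block, and set
$$
\widehat w(x)=W(\widetilde p)+W'(\widetilde p)(\check\pi-\widetilde p)+\widehat q.
$$

**Derivatives of $W$.** Assume $|\widetilde p-p|\le2M$ and write $N_r=N(p,r)$. Then $N(\widetilde p,r_j)\asymp N_{r_j}$ and $\widetilde p+r_j\asymp p+r_j$.

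Append the zero polynomial to the sequence $(q_j)$, and put $\Delta_j=q_j-q_{j+1}$, so that $W=\sum_j\Delta_j/z$. By (9), and by $1\le\omega_nn^\kappa$ for the last term,
$$
\|\Delta_j\|_{I_j}\le CL\,\Omega\,(\mu/N_{r_j})^\kappa.
$$
There are two cases.

- If $0\in I_j$, then $\widetilde p\le r_j$ and $\Delta_j(0)=0$. So $\Delta_j/z$ is a polynomial, bounded on $I_j$ by $CL^2\|\Delta_j\|_{I_j}/r_j$.
- If $0\notin I_j$, then $|z|\ge(\widetilde p+r_j)/4$ on the disc.

Apply (F1) to $\Delta_j/z$ in the first case. In the second, apply it to $\Delta_j$ and use Leibniz's rule. Summing the $O(L)$ terms gives, on the disc,
$$
|W^{(i)}|\le\Gamma\,\Omega\max_{M\le r\le2}\frac{(\mu/N_r)^\kappa}{(p+r)\,r^i}\quad(i=0,1,2),\qquad\Gamma=L^Ce^{CL/\sqrt{C_1}}. \tag{11}
$$
Here $C$ does not depend on $C_1$. Given $\epsilon$, we choose $C_1$ so large that $\Gamma\le2^k$.

For $M\le r\le2$, the definition of $N_r$ gives
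$$
c\le N_r\le\mu,\qquad\frac1r\le N_r^\rho,\qquad\frac{v(p)+M}{r^2}\le CN_r^{2\sigma},\qquad\frac\mu{N_r}\le\Big(\frac rM\Big)^{1/\sigma}.
$$
Insert these in (11), and recall that $\kappa<2\sigma$. For $\vartheta\in\{\zeta,1/2\}$ and $i\le2$ we obtain, on the disc,
$$
\overline p^{\,1-\vartheta}M^i|W^{(i)}|\le C\Gamma\Omega\,\mu^{\max(\kappa,\vartheta\rho)},\qquad\overline pM^2|W''|\le C\Gamma\Omega, \tag{12}
$$
$$
\overline p\,|W'|\le C\Gamma\Omega\,\mu^{\max(\kappa,\rho)},\qquad\overline p\,|W'|\{v(p)+M\}^{1/2}\le C\Gamma\Omega\,\mu^{\max(\kappa,\sigma)}. \tag{13}
$$

If $|\widetilde p-p|>2M$, the same argument with $\|\Delta_j\|_{I_j}\le C$ gives $|W^{(i)}|\le\Gamma M^{-i-1}$. Every term of $\widehat w$ is then at most $n^4$. This event contributes $O(n^{-4})$ to all first and second moments, so we ignore it below.

Put $\Gamma_1=\Gamma e^{Ck}\le n^{C\epsilon}$, with $C$ from Lemma 1. Since $\mu\ge n^c$ and $b\le n^{-c}$, we can take $\epsilon$ so small that each of the finitely many negative powers of $\mu$ and positive powers of $b$ below absorbs $L^2\Gamma_1^2$, with a power of $n$ to spare.

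**Bias.** On the disc, $W$ differs from its tangent at $\widetilde p$ by at most $8M^2\sup|W''|$. Cauchy's estimate and (12) give $\overline p\,\|q\|\le C\Gamma\Omega$. They also show that the Taylor terms of order above $k$, evaluated at $p$, sum to at most $C2^{-k}\Gamma\Omega/\overline p$. Lemma 1 with $u=(p-\widetilde p)/M$, Lemma 4(c) and (13) now yield
$$
|p\,E(\widehat w\mid\widetilde p)-h(p)|\le|q_0(p)-h(p)|+C\Gamma\Omega\,\mu^{\max(\kappa,\rho)-\xi}+C2^{-k}\Gamma\Omega\le C\Omega.
$$
For the first term we used (9) with $N_{r_0}\asymp\mu$ and $\log\mu\asymp L$, so no logarithmic factor appears. Integrating and using (10) proves (a).

**Second moments.** Write $\widehat w=w^{(1)}+w^{(2)}$, where $w^{(2)}=W'(\widetilde p)(\check\pi-E\check\pi)$ has mean zero. The preceding bounds give
$$
|pw^{(1)}-h(p)|\le C\Gamma_1\Omega,\qquad\overline p^{\,1-\vartheta}|w^{(1)}|\le C\Gamma_1\Omega\,m^\vartheta\mu^{\max(\kappa,\vartheta\rho)-\vartheta}. \tag{14}
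$$
For $w^{(2)}$, use Lemma 4(c) and (13), together with $v(p)+M\le\overline p$ and $\beta^{-d}\le Cm\,\mu^{\xi d/\alpha-1}$:
$$
p\,E(w^{(2)})^2\le C\Gamma^2\Omega^2\,m\,\mu^{\xi/\sigma-2},\qquad\beta^dp^2E(w^{(2)})^2\le C\Gamma^2\Omega^2\mu^{2\max(\kappa,\sigma)-1}. \tag{15}
$$
All powers of $\mu$ in (14) and (15) are negative. Part (b) follows from (10), the second bound in (14) and the first bound in (15), since $1/(1-\zeta)\le2$.

For (c), consider a centred random field $Y(x)$ that depends only on the observations in the cube of side $b(x)$ containing $x$. Group the points by the $O(L)$ values of $b(x)$. Within a group, different cubes are independent. The Cauchy–Schwarz inequality therefore gives
$$
E\Big(\int Y\,dx\Big)^2\le CL\int b(x)^d\,EY(x)^2\,dx.
$$
Apply this to $g\pi f\,(w^{(1)}-Ew^{(1)})$, conditionally on $g$, and use the first bound in (14). Then apply it with $\beta$ in place of $b$ to $g\pi f\,w^{(2)}$, conditionally on $g$ and the pilot blocks, and use the second bound in (15). With (10), this proves (c). ∎

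### A.7 Lemma 6

**Lemma 6** (Censoring weights). *From $L$ blocks one can build $\widehat V_a(t,x)$ with the following properties, for every fixed $\eta>0$.*

*(a) Every moment of $\widehat V_a(t,x)$ is bounded uniformly in $n$, $t\le\tau$ and $x$.*

*(b) The bias $\mathcal B(x)=\sup_{t\le\tau}|E\widehat V_a(t,x)-1/G(t\mid a,x)|$ satisfies $\|\mathcal B\|_{L_{1/\zeta}(\nu_a)}\le Cn^{-\zeta+\eta}$.*

*(c) For $u\le\tau$, let $\widehat F(x)=\int_{[0,u]}\widehat V_a(t,x)G(t\mid a,x)\,dF_j(t\mid a,x)$. For deterministic $g$,*
$$
\operatorname{var}\int g\widehat F\,d\nu_a\le Cn^{-1+2\eta}\|g\|^2_{L_2(\nu_a)}.
$$

*Proof.* We use a local version of Aalen's (1980) estimator, based on the patients of arm $a$ in one block. Let $Q_l(x)$ be the cube of side $2^{-l}$ containing $x$, for $0\le l\le l_*$, where $2^{l_*d}\asymp m$.

At time zero, find the largest $l$ such that the patients at risk in $Q_l(x)$ represent $x$. Choose a representing *panel*, using only their covariates. Keep it up to and including the first time that a member fails or is censored. Then choose a new panel in the same way from the patients still at risk. Stop at $\tau$, or when no panel exists.

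Let $c_i(t)$ be the coefficients in force at time $t$, equal to zero outside the panel. They are predictable. With $N_i^C$ the counting process of observed censoring, put
$$
\widehat\Lambda(t,x)=\sum_i\int_0^tc_i\,dN_i^C.
$$

Given the past, each new panel remains at risk beyond $\tau$ with probability at least $(e^{-B}/B)^D$. So the number $Y$ of panels has a geometric tail. Since $|\widehat\Lambda|\le DY$, all moments of $\widehat\Lambda$ are bounded.

Let $l(x)$ be the largest $l$ such that the patients in $Q_l(x)$ with $\widetilde T>\tau$ represent $x$. If there is none, put $l(x)=-1$ and let $Q_{-1}$ be the whole cube. These patients form a Poisson process whose intensity is at least $cm\nu_a$. For each cube $Q$ of level $l$,
$$
\int_QP\{l(x)=l\}\,d\nu_a\le C/m. \tag{16}
$$
For $l<l_*$ this is Lemma 2(b), applied to the cubes of level $l+1$ inside $Q$. For $l=l_*$ it follows from $\nu_a(Q)\le C/m$.

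The compensator of $\widehat\Lambda$ is $\sum_i\int_0^tc_i\,d\Lambda^C(\cdot\mid a,X_i)$. If $l(x)\ge0$, the panels cover $(0,\tau]$ and all lie in $Q_{l(x)}(x)$. Apply (4) at both ends of each panel's period. This shows that the compensator is within $C(Y+1)2^{-\alpha l(x)}$ of $\Lambda^C(t\mid a,x)$. The same bound is trivial when $l(x)=-1$. Truncating $Y$ at $L^2$ gives
$$
|E\widehat\Lambda(t,x)-\Lambda^C(t\mid a,x)|\le CL^2E2^{-\alpha l(x)}+Cn^{-2}. \tag{17}
$$

Take copies $\widehat\Lambda_1,\dots,\widehat\Lambda_L$ from the $L$ blocks, and define
$$
\widehat V_a=\sum_{i=0}^L\frac1{i!}\prod_{i'\le i}\widehat\Lambda_{i'}.
$$
Independence gives (a), and also $E\widehat V_a=\exp(E\widehat\Lambda)+O(n^{-2})$. Hence $\mathcal B(x)$ obeys the bound in (17). Since $\alpha/\zeta\ge d$, Jensen's inequality and (16) give
$$
\int\big\{E2^{-\alpha l(x)}\big\}^{1/\zeta}d\nu_a\le C\int E2^{-dl(x)}\,d\nu_a\le CL/m.
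$$
This proves (b).

For (c), let $\overline l(x)$ be the minimum of $l(x)$ over the blocks. The variable $\widehat F(x)1\{\overline l(x)=l\}$ depends only on the observations in $Q_l(x)$. By (a), its second moment is at most $n^\eta P\{\overline l(x)=l\}+Cn^{-2}$. Independence across cubes, the Cauchy–Schwarz inequality and (16) yield
$$
\operatorname{var}\int g\widehat F\,1(\overline l=l)\,d\nu_a\le\sum_Q\int_Qg^2d\nu_a\int_QE\{\widehat F^21(\overline l=l)\}\,d\nu_a\le\frac{CLn^\eta}m\|g\|^2_{L_2(\nu_a)}.
$$
Adding the standard deviations over the $O(L)$ levels proves (c). ∎

### A.8 Lemma 7

**Lemma 7** (Moment matching). *Consider Poisson processes with intensities $(1+\langle\theta,g\rangle)\chi_0$, indexed by a vector $\theta$. Suppose that two priors on $\theta$ share all moments up to order $k_0$, and that $\int\langle\theta,g\rangle^2d\chi_0\le\Upsilon$ on their supports. Then the total variation distance between the two mixtures is at most $(\sum_{i>k_0}\Upsilon^i/i!)^{1/2}$.*

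*Proof.* The likelihood ratios with respect to intensity $\chi_0$ satisfy $E\mathcal L_\theta\mathcal L_{\theta'}=\exp\int\langle\theta,g\rangle\langle\theta',g\rangle\,d\chi_0$. Integrate in $\theta$ and $\theta'$ against the difference of the priors, and expand the exponential. The terms of order at most $k_0$ vanish. So the squared $L_2$ distance between the mixture densities is at most $4\sum_{i>k_0}\Upsilon^i/i!$. ∎

We use the lemma through the following observation. Suppose that a bounded parameter has prior means differing by $\Delta$, and that the mixtures are at total variation distance $\varepsilon$. Comparing the means of a bounded estimator under the two mixtures shows that its maximal absolute risk is at least $\Delta/2-C\varepsilon$.

A Poisson sample of mean at least $2n$ contains $n$ observations except with probability $e^{-cn}$. Such a bound therefore transfers to sample size $n$, with that additional error.

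Fix a smooth $\varphi:[0,1]^d\to[0,1]$ that vanishes near the boundary and equals 1 on a set of volume at least $3/4$. Write $\varphi_Q$ for its rescaling to a cube $Q$.

### A.9 Proof of Theorem 1

**Upper bound.** Fix $a$, $j$ and $u$. Write $F(x)=F_j(u\mid a,x)$ and $Z=\int h(\pi)Ff\,dx$.

Given the other blocks, $\widehat Z_{a,j}(u)$ has mean $\int\widehat w_a\widehat F\,d\nu_a$. By Lemmas 5(b) and 6(a), its conditional variance has expectation at most $Cm^{-1}E\|\widehat w_a\|^2_{L_2(\nu_a)}\le C\omega_n^2$. Moreover,
$$
\begin{aligned}
\int\widehat w_a\widehat F\,d\nu_a-Z={}&\int(\widehat w_a-\overline w_a)\widehat F\,d\nu_a+\int\overline w_a(\widehat F-E\widehat F)\,d\nu_a\\
&+\int\overline w_a(E\widehat F-F)\,d\nu_a+\int\{\pi_a\overline w_a-h(\pi)\}Ff\,dx.
\end{aligned}
$$
Each term has expected absolute value at most $C\omega_n$:

- the first, by Lemmas 5(c) and 6(a);
- the second, by Lemmas 6(c) and 5(b);
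- the third, by $|E\widehat F-F|\le\mathcal B$, Hölder's inequality, and Lemmas 6(b) and 5(b);
- the fourth, by Lemma 5(a).

The same argument with $F=\widehat F=1$ gives $E|\widehat H-H|\le C\omega_n$. Since $H\ge1/B$, the truncated ratio in Step 5 has expected error at most $C\omega_n$, uniformly in $u$.

The supremum over $t$ of the error in $\widehat\psi_j(t,a)$ is at most the integral over $u\in[0,\tau]$ of the absolute error in that ratio. Summing over $a$ and $j$ proves (2).

**Lower bound.** Take an interval $I=I(p,r)$ from the definition of $\mathcal E_n(h)$. Enlarging $r$ can only increase $e_L(h;I)$, so we may assume $N(p,r)=n/\log n$.

Write $I=[p_0-r_0,p_0+r_0]$. Then $r/2\le r_0\le r$ and $v(p)+r\le4v(p_0)$. Let $b$ be the smallest power of two with $b^\alpha\ge r_0$. It follows that
$$
b^dr_0^2/v(p_0)\le C\log n/n,\qquad b^{-d}\le Cn.
$$

Let $X$ be uniform, with no censoring on $[0,\tau]$. A treated patient with $x_1>3/4$ fails from cause 1 at time $\tau/2$ with probability $1/2$. All remaining patients survive beyond $\tau$. These distributions are fixed and may be revealed.

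Let $p_*$ maximize $h$. Let $\pi^\circ$ be a smooth monotone function of $x_1$, equal to $p_0$ for $x_1\le1/2$ and to $p_*$ for $x_1\ge3/4$. Put
$$
\pi=\pi^\circ+r_0\sum_Q\theta_Q\varphi_Q,\qquad\theta_Q\in[-1,1],
$$
where the sum is over the cubes of side $b$ in $\{x_1\le1/2\}$. The Hölder norm of $\pi$ is bounded by a constant depending only on $\alpha$ and $d$, and $1/4\le H\le1$. So these laws belong to $\mathcal P_h$.

The RMTL difference at $\tau$ equals $\tau/(16H)$. Any estimator of it thus gives an estimator of $H$ with at most $C$ times its error.

By the Hahn–Banach and Riesz theorems, there is a signed measure $\chi$ on $[-1,1]$, of total variation one, that annihilates polynomials of degree at most $L$ and satisfies
$$
\int h(p_0+r_0\theta)\,\chi(d\theta)=e_L(h;I).
$$
For every $u\in[0,1]$, we also have $|\int h(p_0+r_0u\theta)\,\chi(d\theta)|\le e_L(h;I)$, because the best approximation on $I$ may be subtracted from the integrand.

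Draw the $\theta_Q$ independently from $2\chi_+$ under one prior and from $2\chi_-$ under the other. The perturbed cubes have total volume $1/2$, and $\varphi_Q=1$ on at least three quarters of each. The prior means of $H$ therefore differ by at least
$$
2\cdot\tfrac12\big(\tfrac34-\tfrac14\big)e_L(h;I)=\tfrac12e_L(h;I).
$$

Take a Poisson sample of mean $2\lfloor cn\rfloor$. On each cube, Lemma 7 applies with $k_0=L$ and $\Upsilon\le Cc\log n$. For small $c$, the distance on each cube is at most $n^{-4}$. The cubes are independent, so the total distance is at most $Cn^{-3}$. Taking the supremum over $I$, and decreasing $c$ if needed, proves (1). ∎

### A.10 Proof of Theorem 2

Let $\kappa$ be as in the definition of a regular rate. Then $n^{-\kappa}\le Ca_n$, and $(i/n)^\kappa a_i\le Ca_n$ for $i\le n$.

If $\mathcal E_n=O(a_n)$, then (2) gives $R_n=O(a_n)$, and hence $R_n^{\rm or}=O(a_n)$. If $R_n^{\rm or}=O(a_n)$, then (1) gives $\mathcal E_n\le Ca_{\lfloor cn\rfloor}+C/n\le Ca_n$.

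Finally, suppose $\mathcal E_n\asymp a_n$. Apply (1) at $n'=\lceil n/c\rceil$. Since $a_{n'}\ge c'a_n$ and $1/n=o(a_n)$, we obtain $R_n^{\rm or}\ge c''a_n$. ∎

### A.11 Proof of Theorem 3

In this proof constants may depend on $h$.

**The bound $R_n\ge n^{-\zeta-o(1)}$.** Take $\pi\equiv p_*$, a maximizer of $h$, and vary the failure probability of the treated by $cn^{-1/2}$. The two-point argument gives $R_n\ge cn^{-1/2}$. It remains to treat $\alpha<d/2$.

Write $p=1/(1+o)$ and $w(o)=h(p)/p$. Let $p^*$ be the first point to the right of $p_*$ with $h(p^*)=1/2$. On the interval of $o$ corresponding to $[p_*,p^*]$, the function $w$ is continuous and has different values at the two ends. By telescoping, for each small $\Delta$ this interval contains some $[o_0-\Delta,o_0+\Delta]$ with
$$
|w(o_0+\Delta)-w(o_0-\Delta)|\ge c\Delta.
$$

Fix $\varepsilon>0$ with $(1+\varepsilon)\alpha/d<1/2$. Take cubes of side $b$ with $b^d\asymp n^{-1-\varepsilon}$, and let $\Delta=cb^\alpha$. Give each cube $Q$ parameters $u\in[1,2]$ and $\varsigma\in\{-1,1\}$. There is no censoring on $[0,\tau]$. On $Q$, let the Poisson intensity be $2n$ times

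- $\frac12 1(\varphi_Q=1)$ for treated patients who fail from cause 1 at $\tau/2$;
- $u-\frac12 1(\varphi_Q=1)$ for treated patients who survive beyond $\tau$;
- $u(o_0+\varsigma\Delta\varphi_Q)$ for controls, all of whom survive beyond $\tau$.

The total mass is at least $2n$. The propensity score is $1/(1+o_0+\varsigma\Delta\varphi_Q)$, which does not involve $u$. The normalized law belongs to $\mathcal P_h$.

Fix an integer $k_0$. By linear independence of the monomials, there is a signed measure $\chi$ on $[1,2]$, of total variation one, that annihilates $u,\dots,u^{k_0}$ and has $\chi([1,2])>0$. Independently across cubes, draw $u$ from $|\chi|$. Set $\varsigma=(d\chi/d|\chi|)(u)$ under one prior and its negative under the other.

The intensity is affine in $(u,\varsigma u)$. The priors agree on every moment $E\,u^i(\varsigma u)^{i'}$ with $i+i'\le k_0$: for even $i'$ the sign cancels, and for odd $i'$ both moments vanish. Apply Lemma 7 with the reference intensity at $(u,\varsigma u)=(1,0)$ and $\Upsilon\le Cn^{-\varepsilon}$. For large $k_0$, the total distance over all cubes is at most $n^{-2}$.

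The RMTL difference is a ratio. Its numerator and denominator are
$$
\frac\tau4\sum_Q|\{\varphi_Q=1\}|\,w(o_0+\varsigma_Q\Delta)\qquad\text{and}\qquad\sum_Qu_Q\int_Qw(o_0+\varsigma_Q\Delta\varphi_Q)\,dx.
$$
The prior means of the numerator differ by at least $c\Delta$. The denominator lies in $[1/2,C]$ and has the same mean under both priors, since $E\varsigma u=0$. Both have standard deviation $O(b^{d/2})=o(\Delta)$. The prior means of the ratio therefore differ by at least $c\Delta$. This gives $R_n\ge cn^{-(1+\varepsilon)\alpha/d}$, with $\varepsilon$ arbitrarily small.

**Sufficiency of (3).** Let $0<\kappa<\min\{\kappa(h),\zeta\}$. If $[p'-r',p'+r']\subset I(p,r)$, then
$$
v(p)+r\le v(p')+2r\le3v(p')\,r/r',
$$
so $r'^{\,2+d/\alpha}/v(p')\le3/N(p,r)$. Whitney's inequality (DeVore and Lorentz, 1993) bounds $e_1(h;I)$ by a constant times the largest second difference of $h$ within $I$. Hence $\mathcal E_n\le C(\log n/n)^\kappa$, and (2) gives the same bound for $R_n$.

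**Necessity of (3).** Suppose $R_n=O(n^{-\kappa})$ with $0<\kappa<\zeta$. By Theorem 2, $\omega_n=O(n^{-\kappa})$.

Given $r\le v(p)$, put $N=N(p,r)$, $n=\max(3,\lceil N\rceil)$ and $r_j=2^jr$, up to the first $r_j\ge1$. By (9), the best approximations $q_j$ of degree $L$ on $I(p,r_j)$ have errors at most
$$
CN(p,r_j)^{-\kappa}\le CN^{-\kappa}2^{j\kappa/\sigma}.
$$
Append the zero polynomial and write $q_0=\sum_j(q_j-q_{j+1})$. Applying Markov's inequality twice to each term gives
$$
|h(p+r)-2h(p)+h(p-r)|\le CL^4N^{-\kappa}\sum_j2^{j(\kappa/\sigma-2)}\le CL^4N^{-\kappa},
$$
because $\kappa<2\sigma$. Since $L\le C\log(2+N)$, condition (3) holds for every smaller exponent. Thus $\kappa(h)\ge\kappa$.

The three parts together give the formula for the exponent and the criterion for the rate $n^{-1/2+o(1)}$. ∎

### A.12 Verification of Table 1

We use the classical orders of best approximation (Timan, 1963, Ch. 7; see also Wu and Yang, 2016):
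$$
e_L(u^\gamma;[0,1])\asymp L^{-2\gamma}\ \ (\gamma>0\text{ noninteger}),\qquad e_L(u\log u;[0,1])\asymp L^{-2},\qquad e_L(u_+^\gamma;[-1,1])\asymp L^{-\gamma}.
$$

Consider beta weights, or entropy weights with $\gamma=1$. If $v(p)\ge C_0r$, then $h$ is analytic and bounded on the disc of radius $C_0r/2$ about $p$. For large $C_0$, its Taylor error on $I(p,r)$ is $O(n^{-\gamma-2})$.

All other admissible intervals lie within $C\varrho_n^\rho$ of an endpoint, and $[0,\varrho_n^\rho]$ is admissible. Near zero, up to scale, $h(p)=p^\gamma+O(p^{\gamma+1})$ or $h(p)=-p\log p+p+O(p^2)$. Rescaling gives the stated orders.

For a piecewise polynomial, intervals without a knot have zero error once $n$ is large. Admissible intervals containing a knot have length at most $C\varrho_n^\sigma$, and a centred interval of length $c\varrho_n^\sigma$ is admissible. Near each knot $p_0$, the tilt equals a polynomial plus $a(p-p_0)_+^\gamma+O(|p-p_0|^{\gamma+1})$, with $a\ne0$ for at least one knot. Rescaling gives the last row. Matching weights are the case $\gamma=1$.

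The statements about $R_n$ now follow from Theorems 2 and 3. ∎
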